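\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage{mdframed,thmtools,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Attack}{\mathsf{Attack}}
\newcommand{\Plant}{\mathsf{Plant}}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\Load}{\mathsf{Load}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Leaf}{\mathsf{Leaf}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{Lower Bounds for Adversarially Robust Estimation of Sketchable Norms and Metrics at Every Constant Approximation Factor}
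\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak equivalence theorem of Gribelyuk, Lin, Woodruff, Yu, and Zhou turns an $s$-bit oblivious sketch for a norm into an adversarially robust turnstile algorithm, losing a factor $O(s)$ in the approximation. An earlier theorem of the same authors uses only the triangle inequality, and gives a robust $C$-approximation with space overhead $n^{O(1/\log C)}$. We ask whether a sufficiently large constant loss in the approximation makes robustness essentially free, and show that it does not. (1) For every constant $C$, there is a norm on $\R^n$ with an oblivious $(1+\eps)$-approximate linear sketch of $O(\eps^{-2}\sqrt n\log n)$ bits, for which every robust $C$-approximation on streams of polynomial length needs $\Omega(n)$ bits. This norm is within a factor $O(C)$ of a Euclidean norm. (2) For translation-invariant metrics, an overhead of $n^{\Omega(1/\log C)}$ is necessary, so the known trade-off is optimal up to the constant in the exponent. Both lower bounds are unconditional and hold for all algorithms, linear or not. They follow from one recursive traitor-tracing attack.
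\end{abstract}

\section{Introduction}
A turnstile streaming algorithm receives $m$ updates, each of which adds an integer to one coordinate of a vector $\bx\in\Z^n$. It must estimate a function of $\bx$ using far fewer than $n$ bits. The classical solutions are linear sketches, whose analysis assumes that the stream is \emph{oblivious}, that is, chosen independently of the sketch. This assumption fails when the party producing the updates can see the estimates.

\paragraph{Adversarially robust streaming.}
We use the model of \cite{BJWY22}. A number $Z$ is a $C$-approximation to $F(\bx)$ if $F(\bx)\le Z\le C\cdot F(\bx)$.

\begin{definition}
An algorithm is a \emph{robust $C$-approximation} to $F$ on streams of length $m$ if the following holds against every adversary that chooses each update after seeing all earlier outputs. With probability at least $2/3$, each of the $m$ outputs is a $C$-approximation to the current value of $F(\bx)$.
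\end{definition}

\paragraph{Robust estimation of norms.}
Gribelyuk, Lin, Woodruff, Yu, and Zhou gave robust $(1+\eps)$-approximations in $\poly(1/\eps,\log n)$ space, first for $F_2$ \cite{GLW26a} and then, through isometric embeddings into Hilbert space, for $F_p$ with $p\in[0,2]$ \cite{GLW26b}. For $F_2$ the space is now optimal up to polylogarithmic factors \cite{GLL26}. For a general norm with a constant-factor oblivious linear sketch of $s$ bits, the first two of these papers offer two transformations when $m=\poly(n)$.
\begin{enumerate}
\item The \emph{weak equivalence theorem} of \cite{GLW26b}, which builds on \cite{AKR18}, gives a robust $O(s)$-approximation in $\poly(s,\log n)$ bits, with an embedding supplied as advice.
\item Theorem 1.5 of \cite{GLW26a} gives, for every large constant $C$, a robust $C$-approximation in $s\cdot n^{O(1/\log C)}$ bits. It needs only symmetry, the triangle inequality, and a polynomially bounded range. The same recursion underlies the private and robust algorithm of \cite{CGMS26}, which has approximation $\omega(1)$ and overhead $n^{o(1)}$.
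\end{enumerate}
The second transformation loses a constant factor at each level of a recursion. For $F_p$ with $p<2$, \cite{GLW26b} showed that this loss is an artifact. One may therefore hope for a strong form of the equivalence:
\begin{quote}
\emph{Is there a constant $C$ such that every norm with an accurate $s$-bit oblivious sketch has a robust $C$-approximation in $s\cdot\polylog(n)$ bits?}
\end{quote}

\paragraph{Earlier lower bounds.}
The attacks of \cite{HW13,GLW24,GLW25,CS26} apply to linear sketches, and the algorithms above evade them. Separations that hold for all algorithms are known for a problem that depends on the order of the stream \cite{KMNS21} and for search problems \cite{CGS22}. The closest precedent for our proof is \cite{KMNS21}, which combines bounded-storage encryption with the fingerprinting attacks of \cite{HU14,SU15}. See also \cite{DSWZ23}, where a bound on space is converted into a bound on the number of keys that an algorithm can use. The problems in those works obey no triangle inequality, which is the main obstacle here.

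\subsection{Our Contributions}

\paragraph{A sketchable norm that needs linear space.}
Our first result answers the question negatively. At every constant approximation factor, robustness can essentially square the space.

\begin{restatable}[Lower bound for norms]{theorem}{thmnorm}
\label{thm:norm}
For all sufficiently large $n$ and every integer $2\le C\le n^{1/20}$, there is a norm on $\R^n$ with the following properties.
\begin{enumerate}
\item For every $\eps\in(0,1]$, it has an oblivious $(1+\eps)$-approximate linear sketch of $O(C^5\eps^{-2}\sqrt n\log n)$ bits.
\item For some $m=n^{O(C)}$, every robust $C$-approximation on streams of length $m$ uses $\Omega(n/C^{11})$ bits.
\item It is within a factor $4C+4$ of a multiple of the Euclidean norm.
\end{enumerate}
\end{restatable}

For constant $C$, item 3 and the robust $F_2$ algorithm give a robust $(4C+5)$-approximation in $\polylog(n)$ bits. The robust complexity of this norm thus falls from linear to polylogarithmic as the approximation factor goes from $C$ to $4C+5$. The theorem also marks a limit of the method of \cite{GLW26b}, which obtains a robust $(1+\eps)$-approximation from an oblivious one together with an isometric embedding into Hilbert space. An embedding of arbitrary constant distortion cannot take the place of the isometry.

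The separation persists when the stream length is fixed independently of $C$.

\begin{restatable}[No strong equivalence]{corollary}{corshort}
\label{cor:short}
For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all integers $2\le C\le c\log n/\log\log n$. Some norm on $\R^n$ has an oblivious $2$-approximate linear sketch of $s=n^{\Theta(1/C)}$ bits, while every robust $C$-approximation on streams of length $n$ uses at least $s^{2-\gamma}$ bits.
\end{restatable}

Hence any general transformation that keeps the space at $s\cdot\polylog(n)$ loses a factor $\Omega(\log n/\log\log n)$ in the approximation. At the top of the range we have $s=\polylog(n)$ and $C=s^{\Omega(1)}$. So an equivalence theorem for norms must lose a power of $s$ in either the space or the approximation.

\paragraph{The optimal trade-off under the triangle inequality.}
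Call $F:\R^n\to[0,\infty)$ a \emph{length function} if $F(\bx-\mathbf y)$ is a metric.

\begin{restatable}[Lower bound for metrics]{theorem}{thmmetric}
\label{thm:metric}
There is $c>0$ such that for all sufficiently large $n$ and all $2\le C\le 2^{c\sqrt{\log n}}$, some length function on $\R^n$, with nonzero values in $[1,O(C\log C)]$, has the following properties.
\begin{enumerate}
\item For every $\eps\in(0,1]$, it has an oblivious $(1+\eps)$-approximate linear sketch of $\eps^{-2}n^{1-\Omega(1/\log C)}$ bits.
\item Every robust $C$-approximation on streams of length $n^2$ uses $\Omega(n/C^8)$ bits.
\end{enumerate}
For constant $\eps$, the second bound exceeds the first by a factor $n^{\Omega(1/\log C)}$.
\end{restatable}

Together with \cite[Theorem 1.5]{GLW26a}, this shows that for large constant $C$, the worst-case overhead of a robust $C$-approximation to a length function of polynomially bounded range is $n^{\Theta(1/\log C)}$. For norms we do not determine the exponent: it lies between $\Omega(1/C)$ and $O(1/\log C)$.

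\subsection{Technical Overview}

\paragraph{A barrier at factor three.}
Write $\bx=\mathbf y+\mathbf q$, where $\mathbf y$ is a prefix of the stream. Suppose the algorithm has met one suffix $\mathbf q_0$ with $\|\mathbf y+\mathbf q_0\|\le1$. It can then distinguish $\|\mathbf y+\mathbf q\|\le1$ from $\|\mathbf y+\mathbf q\|>3$ by testing whether $\|\mathbf q-\mathbf q_0\|\le2$, and this test does not involve $\mathbf y$. To rule out large factors, it is therefore not enough to insert secret data once and wear out the sketch that recorded it. The attack must also defeat the sketches that are started later.

\paragraph{Recursive tracing.}
We view $\bx$ as a matrix with $N$ rows. Our functions are essentially averages over the rows, so a few random rows form an oblivious sketch. Each row receives one encrypted bit at each of $H$ levels. It is short if all its bits are $0$ and long if all its bits are $1$.

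At a given level, the adversary tries many assignments of bits, finds the rows whose bits influence the answer, and stops using those rows. This is the linear tracing procedure from the traitor-tracing literature \cite{CFN94,BSW06}. Each trial contains a complete attack on the remaining levels and is then deleted from the stream. After a random number of trials, the adversary commits to a bit for this level. The algorithm cannot tell the commitment from another trial, so flipping the committed bit changes the distribution of the final answer by only $O(1/N)$. We flip the $H$ bits one at a time. The attack succeeds provided that few rows are discarded, and we show that a row is rarely discarded unless the algorithm remembers much of its key.

\paragraph{Decryption inside a norm.}
We use Raz's encryption scheme \cite{Raz16}, whose $d$-bit keys are secure against $\Omega(d^2)$ bits of memory. This is the source of the quadratic gap. At level $h$, a row receives a codeword that names its new key and its $h-1$ earlier ciphertexts. The norm measures correlation with the sums of $H$ codewords in which every ciphertext decrypts to $1$. A row whose ciphertexts all decrypt to $0$ shares at most one codeword with any such sum, which gives a gap of order $H$.

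\paragraph{Doubling the gap at each level.}
To reach a gap exponential in $H$, we double the size of the updates at each level. When the bits are $0$, the updates telescope to a short vector, and when they are $1$, they do not. We hide each update by splitting it into two shares and adding a pad from a small-bias set \cite{NN93}, in the manner of \cite{DS05}. The metric declares all pads to be short. This step uses the lack of convexity, since in a normed space a fixed linear functional would separate a long update from all the short pads.

\section{Preliminaries}

\subsection{Notation}
Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. For a family $(z_i)$ and a set $A$ we write $z_A=(z_i)_{i\in A}$. The \emph{density} of $B\subseteq\calK$ is $|B|/|\calK|$.

An oblivious sketch must succeed with probability $9/10$ on each fixed integer vector with entries bounded by $\poly(n)$. Its size includes its random seed, and its decoder is arbitrary. The median of $O(\log m)$ copies is correct throughout an oblivious stream. All updates and entries in our streams are bounded by $\poly(n)$.

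Our lower bounds count only the memory kept between updates. The algorithm may use unbounded computation, advice, the current time, and a private read-only random string of unlimited length.

\subsection{Preliminaries for Bounded Storage}
A \emph{parity sample} for $z\in\F_2^d$ is a pair $(y,\langle y,z\rangle)$ with $y\in\F_2^d$ uniform. A branching program of length $L$ and width $W$ reads $L$ pairs from $\F_2^d\times\F_2$ in order, and has at most $W$ states after each. Its transitions and its output are arbitrary and may be randomized.

\begin{theorem}[{\cite[Theorems 1 and 2]{Raz16}}]
\label{thm:raz}
There is $\alpha\in(0,1)$ such that the following holds for all sufficiently large $d$. A branching program of length at most $2^{\alpha d}$ and width at most $2^{d^2/25}$, given independent parity samples for a uniform $z\in\F_2^d$, outputs $z$ with probability at most $2^{-\alpha d}$.
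\end{theorem}

The randomized case follows from the deterministic one by fixing the coins. Raz observed that the theorem yields an encryption scheme. We need its security for almost every individual key.

\begin{lemma}
\label{lem:prg}
Consider a program of length $L$ that satisfies the bounds of Theorem~\ref{thm:raz} and either accepts or rejects. Let $q(z)$ be its acceptance probability on parity samples for $z$, and $\bar q$ its acceptance probability on uniform pairs. Then $\E_z|q(z)-\bar q|\le L\cdot2^{-\alpha d/2}$.
\end{lemma}
\begin{proof}
Let $q_j(z)$ be the acceptance probability when the first $j$ pairs are parity samples and the rest are uniform. Fix $j\in[L]$, and let $V$ be the state after $j-1$ parity samples. Let $a_V(y,r)$ be the probability of accepting from $V$ upon reading $(y,r)$ followed by uniform pairs, and put $\phi_V(y)=(a_V(y,0)-a_V(y,1))/2$. Then
\[
q_j(z)-q_{j-1}(z)=\E\big[\phi_V(y)(-1)^{\langle y,z\rangle}\mid z\big]=\E\big[\widehat{\phi_V}(z)\mid z\big].
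\]
By Parseval's identity, $\sum_{z'}\widehat{\phi_V}(z')^2\le1$. So there is a program that stops at $V$ and outputs each $z'$ with probability at least $\widehat{\phi_V}(z')^2$. Theorem~\ref{thm:raz} gives $\E[\widehat{\phi_V}(z)^2]\le2^{-\alpha d}$, and hence $\E_z|q_j(z)-q_{j-1}(z)|\le2^{-\alpha d/2}$. Summing over $j$ proves the lemma.
\end{proof}

We will analyze one key while fixing the others. Some care is needed, because a memory holding the sum of all keys then determines every key. Discarding a few random keys removes this problem, by a standard chain-rule argument.

\begin{lemma}[Few keys are remembered]
\label{lem:keys}
Let $(z_i)_{i\in R}$ be independent and uniform in a finite set $\calK$, and let $M$ be a jointly distributed variable with at most $2^S$ values. Independently of these, form $A\subseteq R$ by omitting each element independently with probability $\beta$, and put $A_i=A\setminus\{i\}$. For each $i$, let $B_i\subseteq\calK$ be a set of density at most $2^{-\kappa}$ that is determined by $(A_i,z_{A_i},M)$. Then
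\[
\sum_{i\in R}\Pr[z_i\in B_i]\le\frac{S/\beta+|R|}{\kappa}.
\]
\end{lemma}
\begin{proof}
Let $I_i=I(z_i;A_i,z_{A_i},M)=I(z_i;M\mid A_i,z_{A_i})$. If $z_i$ were independent of $(A_i,z_{A_i},M)$, the event $z_i\in B_i$ would have probability at most $2^{-\kappa}$. Data processing for relative entropy therefore gives $I_i\ge\kappa\Pr[z_i\in B_i]-1$. It remains to show that $\sum_iI_i\le S/\beta$.

Generate $A$ as $\{i:t_i\le1-\beta\}$, where the $t_i$ are independent and uniform in $[0,1]$. Let $U_i=\{l:t_l<t_i\}$. By the chain rule,
\[
S\ge I(z_R;M\mid t)=\sum_{i\in R}I(z_i;M\mid t,z_{U_i}).
\]
For a fixed set $U\not\ni i$, we have $I(z_i;M\mid z_U)=I(z_i;M,z_U)$, which is nondecreasing in $U$. The event $t_i>1-\beta$ has probability $\beta$, is independent of $A_i$, and implies $U_i\supseteq A_i$. So the $i$-th term is at least $\beta I_i$.
\end{proof}

\section{The Recursive Tracing Attack}
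\label{sec:attack}
In this section, we describe the attack and identify three conditions under which it succeeds. Fix integers $H\ge1$, $\Gamma\ge2H$, $N\ge50\Gamma^3$, and $D\ge1$, and set
\[
\beta=\frac1{50\Gamma^3},\qquad \tau=N^3,\qquad L=N^6,\qquad m=6NDL^H.
\]
The vector $\bx$ has rows $\bx_1,\dots,\bx_N\in\Z^D$, all initially zero. Any further coordinates remain zero. We attack a \emph{tester}, which is a deterministic finite automaton that reads updates and whose states are each marked with a \emph{verdict} in $\{0,1\}$.

\subsection{Description of the Attack}
Each row in use carries a \emph{label}. A \emph{scheme} consists of a finite set $\calK$ of keys, a distribution of initial labels, and the following rules for each level $h\in[H]$.
\begin{itemize}
\item $\Plant_h(w,J)$ converts a label $w$ and an index $J\in[L]$ into a \emph{secret} $v$.
\item $\Lock_h(v,z)$ and $\Load_h(v,z)$ are vectors in $\Z^D$, computed from a secret and a key.
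\item $\Next_h(v,z,j,b)$ is a label for level $h+1$, computed in round $j\in[L]$ from a bit $b$.
\end{itemize}
A last rule $\Leaf(w)\in\Z^D$ is used at level $H+1$. The rules $\Load$ and $\Next$ may be randomized, with fresh coins at each use. The attack appears in Figure~\ref{fig:attack}. All its variables are local, so a recursive call does not change the caller's set $R$.

\begin{figure}[!htb]
\begin{mdframed}
\textbf{Procedure $\Attack(h,R,(w_i)_{i\in R},g)$}:
\begin{enumerate}
\item If $h=H+1$, add $\Leaf(w_i)$ to each row $i\in R$ and return the tester's verdict.
\item Draw $J\in[L]$ uniformly. For each $i\in R$, set $v_i=\Plant_h(w_i,J)$, draw a uniform key $z_i\in\calK$, and add $\Lock_h(v_i,z_i)$ to row $i$.
\item Remove each row from $R$ independently with probability $\beta$. For each remaining $i$, add $\Load_h(v_i,z_i)$ to row $i$ and set its \emph{score} $\sigma_i$ to $0$.
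\item For rounds $j=1,\dots,L$:
\begin{enumerate}
\item If this call has removed more than $N/\Gamma^2$ rows from $R$, \emph{abort} and return $0$.
\item If $j=J$, set $b=\mathbf 1[h\le g]$ and $w_i'=\Next_h(v_i,z_i,j,b)$ for $i\in R$. Return $\Attack(h+1,R,w',g)$.
\item Draw $k\in[N]$ and $\eta\in\{0,1\}$ uniformly. Set $b_i=\mathbf 1[i<k+\eta]$ and $w_i'=\Next_h(v_i,z_i,j,b_i)$ for $i\in R$. Let $a=\Attack(h+1,R,w',0)$. Then subtract from $\bx$ the net change made by that call.
\item If $k\in R$, add $a(2\eta-1)$ to $\sigma_k$. If this makes $|\sigma_k|=\tau$, \emph{accuse} row $k$ and remove it from $R$.
\end{enumerate}
\end{enumerate}
\end{mdframed}
\caption{The recursive attack. In step 4(c), the coin $\eta$ affects only the bit $b_k$.}
\label{fig:attack}
\end{figure}

For $0\le g\le H$, \emph{game $g$} is the call $\Attack(1,[N],w,g)$ with independent initial labels. Let $P_g$ be the probability that it returns $1$. Its \emph{spine} consists of this call and the calls reached from it using only step 4(b). Thus the spine uses the bit $1$ at the first $g$ levels and the bit $0$ at the others.

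A game makes at most $2L^H$ calls. Each costs at most $2ND$ updates in steps 1--3 and at most $ND$ updates to undo, so the stream has length at most $m$. If the spine reaches level $H+1$, then all updates made off the spine have been undone, and all but at most $HN/\Gamma^2$ rows are still in $R$. We say that these rows \emph{survive}.

Suppose that $g\ge h-1$, and condition on the spine reaching level $h\in[H]$. The \emph{start data} of this level are the tester's state at the start of the call, the initial set $R$, and the secrets $v_R$. The \emph{extended run} is the execution of this call with step 4(b) omitted, so that it lasts $L$ rounds unless it aborts. We regard it as a function of the start data and fresh coins. Its distribution is the same for all $g\ge h-1$, and the actual call agrees with it until step 4(b) of round $J$. We write $M$ for the tester's state after step 2, and $A$ for the set of rows left after step 3.

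\begin{definition}
\label{def:hard}
Let $\kappa\ge1/\beta$ and $S=\beta^2\kappa N$. A scheme is \emph{$(C,\kappa)$-hard} for $F$ if there is $\theta>0$ such that the following hold for every tester with at most $2^S$ states and every $h\in[H]$.
\begin{description}
\item[Gap.] When the spine returns a verdict at level $H+1$, we have $F(\bx)\le\theta$ in game $0$ and $F(\bx)>C\theta$ in game $H$.
\item[Hidden round.] In games $g\ge h-1$, the index $J$ at level $h$ of the spine is independent of the start data.
\item[Security.] There is a function $\xi$ of the start data, which determines $R$, with the following property. For every $i$ and every value of $(\xi,M,A,z_{A\setminus\{i\}})$ with $i\in A$, there is a set $B\subseteq\calK$ of density at most $2^{-\kappa}$ such that, in the extended run,
\[
\Pr[\text{row $i$ is accused}\mid\xi,M,A,z_A]\le2\beta\qquad\text{whenever }z_i\notin B.
\]
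\end{description}
\end{definition}

\subsection{Analysis of the Attack}
We first record the fact through which security will be verified.

\begin{lemma}
\label{lem:innocent}
If an extended run is modified so that the labels $w_i'$ of row $i$ are generated without reference to the bits, then row $i$ is accused with probability at most $\beta$.
\end{lemma}
\begin{proof}
The score $\sigma_i$ changes only when $k=i$. In that case $\eta$ affects no label, so $a$ is independent of $\eta$ given the past. Hence $\sigma_i$ is a martingale whose increments have second moment at most $1/N$. The score does not change after an accusation. By Chebyshev's inequality applied to its final value, the probability of an accusation is at most $L/(N\tau^2)=1/N\le\beta$.
\end{proof}

For the next two lemmas, fix a $(C,\kappa)$-hard scheme and a tester with at most $2^S$ states.

\begin{lemma}[Flipping one level]
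\label{lem:hybrid}
For every $h\in[H]$, we have $P_h-P_{h-1}\le2/N$.
\end{lemma}
\begin{proof}
The two games agree until level $h$ of the spine, and both return $0$ if that level is not reached. So we may condition on reaching it.

Consider the extended run. For $b\in\{0,1\}^N$, let $f_j(b)$ be the probability that the recursive call in round $j$ would return $1$ if the bits $b$ were used, given the entire run before that round. Put $f_j\equiv0$ if the run aborts in round $j$ or earlier. A call at level $h+1$ behaves identically for all values $g\le h$ of its last argument. Moreover, $J$ is uniform and independent of the extended run. So the difference between the two games equals
\[
\frac1L\sum_{j=1}^L\E\big[f_j(1^N)-f_j(0^N)\big].
\]
On the other hand, the conditional expectation of the change in $\sum_{i\in A}\sigma_i$ during round $j$ is
\[
\frac1{2N}\sum_{k=1}^N\Big(f_j(1^k0^{N-k})-f_j(1^{k-1}0^{N-k+1})\Big)=\frac{f_j(1^N)-f_j(0^N)}{2N}.
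\]
Here the terms with $k\notin R$ may be included because $f_j$ does not depend on those bits. The total score never exceeds $N\tau$. Therefore the difference is at most $2N^2\tau/L=2/N$.
\end{proof}

\begin{lemma}[Few rows are removed]
\label{lem:abort}
In game $H$, the probability that some call on the spine aborts is at most $1/20$.
\end{lemma}
\begin{proof}
Condition on the spine reaching level $h$ and on $\xi$. The keys remain independent and uniform. For $i\in R$, let $B_i$ be the set that security provides for $(\xi,M,A\cup\{i\},z_{A\setminus\{i\}})$. In the extended run, row $i$ is accused with probability at most $2\beta+\Pr[z_i\in B_i]$. By Lemma~\ref{lem:keys}, the expected number of rows removed in steps 3 and 4(d) is at most
\[
\beta N+2\beta N+\frac{S/\beta+N}{\kappa}\le5\beta N.
\]
By Markov's inequality, the extended run aborts with probability at most $5\beta\Gamma^2=1/(10\Gamma)$. The actual call aborts only if the extended run does. A union bound over the $H\le\Gamma/2$ levels completes the proof.
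\end{proof}

\begin{theorem}
\label{thm:attack}
If $F$ has a $(C,\kappa)$-hard scheme, then every robust $C$-approximation to $F$ on streams of length $m$ uses more than $\beta^2\kappa N-\log(2m+2)$ bits.
\end{theorem}
\begin{proof}
Suppose that an algorithm uses at most this many bits, and fix its random string. Add to its memory the current time and a verdict, which is $1$ exactly when the latest estimate exceeds $C\theta$. This gives a tester with at most $2^S$ states.

If game $0$ returns $1$, then the last estimate is wrong by the gap condition. The same is true if game $H$ returns $0$ and no call on its spine aborts. By Lemmas~\ref{lem:hybrid} and~\ref{lem:abort}, the error probabilities in these two games sum to at least
\[
P_0+(1-P_H)-\frac1{20}\ge1-\frac{2H}N-\frac1{20}>\frac23.
\]
The games depend on the algorithm only through its outputs, so we may average over the random string. In one of the two games, the algorithm then errs with probability greater than $1/3$.
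\end{proof}

\section{A Sketchable Norm that Requires Linear Space}
In this section, we prove Theorem~\ref{thm:norm} and Corollary~\ref{cor:short}. Let $C\ge2$ be an integer, let $H=4C+2$, and let $d\ge c_0H^4$ be an integer, where $c_0$ is a sufficiently large absolute constant. We use Section~\ref{sec:attack} with
\[
\Gamma=2H,\qquad N=d,\qquad D=8H^5d,\qquad\kappa=\alpha d/4,
\]
in any dimension $n\ge ND$. Both $N$ and $\kappa$ are at least $1/\beta=400H^3$.

\subsection{The Norm and Its Sketch}
A \emph{ciphertext} is a pair $\pi=(y,r)\in\F_2^d\times\F_2$. Under a key $z\in\F_2^d$, it \emph{decrypts} to $r+\langle y,z\rangle$. A \emph{symbol} is a tuple $(\pi_1,\dots,\pi_{h-1},z)$ of $h-1$ ciphertexts and one key, for some $h\in[H]$. There are at most $2^{H(d+1)}$ symbols. Assign to each symbol $\omega$ a codeword $E(\omega)\in\{\pm1\}^D$ so that
\begin{equation}
\label{eq:code}
|\langle E(\omega),E(\omega')\rangle|\le D/H^2\qquad\text{for all }\omega\ne\omega'.
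\end{equation}
A random assignment works with positive probability. Indeed, there are fewer than $2^{4Hd}/2$ pairs, and by Hoeffding's inequality each fails with probability at most $2e^{-D/(2H^4)}=2e^{-4Hd}$.

For $b\in\{0,1\}$, a \emph{$b$-chain} is a vector of the form
\[
\sum_{h=1}^HE(\pi_1,\dots,\pi_{h-1},z_h),\qquad\text{where $\pi_h$ decrypts to $b$ under $z_h$ for every $h<H$.}
\]
For $u\in\R^D$ and $\bx\in\R^n$, define
\[
\psi(u)=\frac1D\max_{\text{$1$-chains }u'}|\langle u',u\rangle|,\qquad
|\bx|=\frac{\|\bx\|_2}{\sqrt{(H+1)ND}},\qquad
\|\bx\|=|\bx|+\frac1N\sum_{i=1}^N\psi(\bx_i).
\]
Since $\psi$ is a seminorm, $\|\cdot\|$ is a norm.

\begin{lemma}
\label{lem:chains}
A sum of at most $H$ codewords of distinct symbols has squared Euclidean length at most $(H+1)D$. Every $1$-chain $u$ has $\psi(u)\ge H-1$, and every $0$-chain $u$ has $\psi(u)\le2$.
\end{lemma}
\begin{proof}
By \eqref{eq:code}, if two such sums have $t$ symbols in common, then their inner product lies in $[(t-1)D,(t+1)D]$. This gives the first two claims. For the third, it suffices to show that a $0$-chain and a $1$-chain share at most one symbol. Symbols from different levels are distinct. If the chains shared their symbols at levels $h<h'$, then they would have the same $z_h$ and the same $\pi_h$. This ciphertext would decrypt to both $0$ and $1$.
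\end{proof}

\begin{lemma}
\label{lem:sketch}
We have $|\bx|\le\|\bx\|\le(H+2)|\bx|$. Moreover, $\|\cdot\|$ has an oblivious $(1+\eps)$-approximate linear sketch of $O(H^7\eps^{-2}d\log n)$ bits.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chains} and Cauchy--Schwarz, $\psi(u)^2\le(H+1)\|u\|_2^2/D$. Hence
\[
\frac1N\sum_{i=1}^N\psi(\bx_i)^2\le(H+1)^2|\bx|^2,
\]
which implies the first claim. The sketch stores $O(H^2/\eps^2)$ independent uniformly random rows. By Chebyshev's inequality, their average value of $\psi$ is within $\eps|\bx|/10$ of $\frac1N\sum_i\psi(\bx_i)$ with probability at least $19/20$. The sketch of \cite{AMS99} estimates $|\bx|$ with the same error and probability in $O(\eps^{-2}\log n)$ bits. We add the two estimates and divide by $1-\eps/5$.
\end{proof}

\subsection{Hardness of the Norm}
Let $\calK=\F_2^d$. A label at level $h$ is a sequence of $h-1$ ciphertexts, so the initial label is empty. The rules $\Load$ and $\Leaf$ make no updates. The other rules are
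\[
\Plant_h(w,J)=w,\qquad\Lock_h(v,z)=E(v,z),\qquad\Next_h(v,z,j,b)=\big(v,(y,\langle y,z\rangle+b)\big),
\]
where $y\in\F_2^d$ is fresh and uniform.

\begin{lemma}
\label{lem:normhard}
This scheme is $(C,\kappa)$-hard for $\|\cdot\|$. Consequently, every robust $C$-approximation on streams of length $m=48H^5d^{6H+2}$ uses $\Omega(d^2/H^6)$ bits.
\end{lemma}
\begin{proof}
The hidden round condition holds because $\Plant$ ignores $J$.

\emph{Gap.} At the end of the spine, each row is a sum of at most $H$ codewords of distinct symbols. So $|\bx|\le1$, and $\psi(\bx_i)\le H+1$ for all $i$. At most $N/(4H)$ rows fail to survive. In game $0$ the surviving rows are $0$-chains, so
\[
\|\bx\|\le1+2+\frac{H+1}{4H}\le4.
\]
In game $H$ they are $1$-chains, so $\|\bx\|\ge(1-\frac1{4H})(H-1)>H-2=4C$. We take $\theta=4$.

\emph{Security.} Let $\xi$ be all of the start data, and fix $(\xi,M,A,z_{A\setminus\{i\}})$. The rest of the extended run uses $z_i$ only through one parity sample per round. The only information that changes and is carried between rounds is the tester's state and the scores. In particular, the scores determine the current set $R$ and whether the run has aborted. A recursive call and its undoing both take place within one round, so their variables need not be kept.

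The run is therefore a randomized branching program of length $L=d^6$ and width at most $2^S(2\tau+1)^N$. This width is at most $2^{d^2/25}$, because $S\le d^2/50$ and $N\log(2\tau+1)=O(d\log d)$. Let the program accept if row $i$ is accused. On uniform pairs, the new ciphertexts of row $i$ are independent and uniform whatever the bits are, so $\bar q\le\beta$ by Lemma~\ref{lem:innocent}. By Lemma~\ref{lem:prg} and Markov's inequality, the set $B=\{z:q(z)>2\beta\}$ has density at most
\[
L\cdot2^{-\alpha d/2}/\beta\le d^7\cdot2^{-\alpha d/2}\le2^{-\kappa}.
\]

Finally, $\beta^2\kappa N=\Omega(d^2/H^6)$ and $\log(2m+2)=O(H\log d)$. Since $d\ge c_0H^4$, the second quantity is at most half the first. Theorem~\ref{thm:attack} now gives the space bound.
\end{proof}

\thmnorm*
\begin{proof}
Take $d=\lfloor\sqrt{n/(8H^5)}\rfloor$. Since $H=O(n^{1/20})$, we have $d\ge c_0H^4$ for large $n$. Items 1 and 3 follow from Lemma~\ref{lem:sketch}, and item 2 follows from Lemma~\ref{lem:normhard}.
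\end{proof}

\corshort*
\begin{proof}
Take $d=\lfloor n^{1/(7H)}\rfloor$. If $c$ is small enough, then $H\le\log n$ and $d\ge(\log n)^{100/\gamma}\ge c_0H^4$. Since $H\ge10$, we have $ND\le48H^5d^{6H+2}\le d^{7H}\le n$. So the construction fits in dimension $n$ and its streams have length at most $n$. By Lemma~\ref{lem:sketch}, the sketch fits in $s=d\log^9n=n^{\Theta(1/C)}$ bits. By Lemma~\ref{lem:normhard}, a robust algorithm needs $\Omega(d^2/\log^6n)$ bits, whereas $s^{2-\gamma}\le d^2/\log^{82}n$.
\end{proof}

\section{The Optimal Trade-off for Metrics}
In this section, we prove Theorem~\ref{thm:metric}. Let $H\ge4$, $\Gamma=2^H$, and $N\ge50\Gamma^3$. Choose a prime $Q\in(4\Gamma,8\Gamma)$, and use Section~\ref{sec:attack} with
\[
T=L^H=N^{6H},\qquad D=8\Gamma T,\qquad\kappa=T,
\]
in any dimension $n\ge ND$. We regard $\Z^T$ as the first $T$ coordinates of $\Z^D$, and represent residues modulo $Q$ by $0,\dots,Q-1$.

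\subsection{The Metric}
\begin{lemma}[Pads]
\label{lem:pads}
For $K=16^T$, there exist $e_1,\dots,e_K\in\Z_Q^D$ such that:
\begin{enumerate}
\item every nontrivial character $\chi$ of $\Z_Q^D$ satisfies $|\frac1K\sum_\ell\chi(e_\ell)|\le2^{-T}$;
\item after the first $T$ coordinates are deleted, any $2\Gamma$ of the vectors are linearly independent over $\Z_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the vectors independently and uniformly. By Hoeffding's inequality for the real and imaginary parts, item 1 fails with probability at most $4Q^D\exp(-4^T/4)$. This is less than $1/2$, since $D\ln Q\le T^3$. For item 2, there are at most $(KQ)^{2\Gamma}\le Q^{4\Gamma T}$ nontrivial combinations of at most $2\Gamma$ vectors. Each vanishes on the last $D-T$ coordinates with probability $Q^{-(D-T)}\le Q^{-7\Gamma T}$. So item 2 also fails with probability less than $1/2$.
\end{proof}

A \emph{representation} of $u\in\R^D$ is a pair $(p,\lambda)\in\Z^T\times\Z^K$ with $u-p-\sum_\ell\lambda_\ell e_\ell\in Q\Z^D$. Its \emph{cost} is $\|p\|_\infty+\|\lambda\|_1$. Let $\rho(u)$ be the least cost of a representation of $u$, capped at $\Gamma$, with $\rho(u)=\Gamma$ if there is none. Representations can be added and negated, so $\rho$ is subadditive and even, and $\rho(0)=0$. Hence
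\[
F(\bx)=\mathbf 1[\bx\ne0]+\frac1N\sum_{i=1}^N\rho(\bx_i)
\]
is a length function with nonzero values in $[1,\Gamma+1]$.

\begin{lemma}
\label{lem:metricsketch}
The function $F$ has an oblivious $(1+\eps)$-approximate linear sketch of $O(\Gamma^2\eps^{-2}D\log n)$ bits.
\end{lemma}
\begin{proof}
Test whether $\bx=0$ using the sketch of \cite{AMS99}. If $\bx\ne0$, then $F(\bx)\ge1$, so it suffices to estimate the average of $\rho(\bx_i)\in[0,\Gamma]$ to additive error $\eps/5$. By Chebyshev's inequality, $O(\Gamma^2/\eps^2)$ random rows suffice.
\end{proof}

\subsection{Hardness of the Metric}
Identify the first $T$ coordinates of a row with the leaves of the complete $L$-ary tree of depth $H$. A label or secret at level $h$ is a vector in $\{0,\pm1\}^T$ whose support is the set of leaves below one node of depth $h-1$. For such a vector $w$, let $w[j]$ be its restriction to the leaves below the $j$-th child of that node. Within one call, all rows use the same node.

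The initial labels are uniform in $\{\pm1\}^T$, and $\calK=\Z_Q^D$. With $\ell\in[K]$ fresh and uniform, the rules are
\begin{align*}
\Plant_h(w,J)&=w-2w[J],&\Lock_h(v,z)&=z,\\
\Leaf(w)&=2^Hw,&\Load_h(v,z)&=(2^{h-1}v+e_\ell-z)\bmod Q,
\end{align*}
and
\[
\Next_h(v,z,j,b)=\begin{cases}
-v[j]&\text{if }b=0,\\
\text{fresh uniform signs on the support of }v[j]&\text{if $b=1$ and $h<H$},\\
v[j]&\text{if $b=1$ and $h=H$}.
\end{cases}
\]

\begin{lemma}
\label{lem:metrichard}
If $C(H+3)\le\Gamma$, then this scheme is $(C,T)$-hard for $F$.
\end{lemma}
\begin{proof}
\emph{Gap.} Consider a surviving row. Write $w^{(h)}$, $v^{(h)}$, and $J_h$ for its label, its secret, and the index $J$ at level $h$ of the spine. The keys cancel modulo $Q$, so the row has a representation $(p,\lambda)$ with
\[
\|\lambda\|_1=H,\qquad p=\sum_{h=1}^H2^{h-1}v^{(h)}+2^Hw^{(H+1)}.
\]
In game $0$, we have $w^{(h+1)}=-v^{(h)}[J_h]=w^{(h)}[J_h]$, and hence $v^{(h)}=w^{(h)}-2w^{(h+1)}$. The sum telescopes to $p=w^{(1)}$, so the row has $\rho\le H+1$. The rows that do not survive contribute at most $\Gamma\cdot H/\Gamma^2<1$ to $F$. Thus $F(\bx)\le\theta:=H+3$.

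In game $H$, the vectors $v^{(H)}$ and $w^{(H+1)}$ have the same sign at the leaf $(J_1,\dots,J_H)$. That coordinate of $p$ has absolute value at least $2^H+2^{H-1}-(2^{H-1}-1)$. Therefore $\Gamma<\|p\|_\infty<2\Gamma$. Suppose that the row had a representation $(p',\lambda')$ of cost less than $\Gamma$. Then $\|\lambda-\lambda'\|_1<2\Gamma$, so item 2 of Lemma~\ref{lem:pads} gives $\lambda\equiv\lambda'$ and hence $p\equiv p'\pmod Q$. Since $\|p-p'\|_\infty<3\Gamma<Q$, we get $p=p'$, contradicting $\|p'\|_\infty<\Gamma$. So every surviving row has $\rho=\Gamma$, and
\[
F(\bx)\ge1+(1-H/\Gamma^2)\Gamma>\Gamma\ge C\theta.
\]

\emph{Hidden round.} Let $h\in[H]$ and $g\ge h-1$. The labels at level $h$ of the spine are either initial labels or were produced by $\Next_{h-1}$ with the bit $1$. In both cases they are independent uniform sign vectors on their common support, independent of everything earlier. For each $J$, the map $\Plant_h(\cdot,J)$ permutes these sign vectors. So, given $J$, the support, the set $R$, and the tester's state, the secrets are independent and uniform. It follows that $J$ is independent of the start data.

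\emph{Security.} Let $\xi$ consist of the tester's state at the start of the call, the set $R$, and the common support. The state $M$ depends only on $\xi$ and the keys. Hence the secrets remain independent and uniform given $(\xi,M,A,z_A)$.

Fix $(\xi,M,A,z_{A\setminus\{i\}})$. The rest of the extended run uses $z_i$ only through the vector added to row $i$ in step 3. Let $\varphi_v(u)$ be the probability that row $i$ is accused when its secret is $v$ and this vector is $u\in\Z_Q^D$. Define
\[
q(z)=\E_v\E_\ell\,\varphi_v(2^{h-1}v+e_\ell-z),\qquad\bar q=\E_v\E_u\,\varphi_v(u),
\]
where $u$ is uniform. Then $q(z)$ is the probability of an accusation when $z_i=z$.

In the experiment defining $\bar q$, the secret $v$ is used only by $\Next$, and round $j$ uses only $v[j]$. These pieces are independent and uniform, and the output of $\Next$ is uniform for either value of the bit. So the labels of row $i$ are distributed as if they were generated without reference to the bits, and Lemma~\ref{lem:innocent} gives $\bar q\le\beta$.

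By item 1 of Lemma~\ref{lem:pads}, averaging over $\ell$ multiplies each nontrivial Fourier coefficient of $\varphi_v$ by a number of modulus at most $2^{-T}$. Since $0\le\varphi_v\le1$, Parseval's identity gives, for every $v$,
\[
\E_z\big(\E_\ell\,\varphi_v(2^{h-1}v+e_\ell-z)-\E_u\,\varphi_v(u)\big)^2\le4^{-T}.
\]
By Jensen's inequality, $\E_z(q(z)-\bar q)^2\le4^{-T}$. Thus $B=\{z:q(z)>2\beta\}$ has density at most $4^{-T}/\beta^2\le2^{-T}$.
\end{proof}

\thmmetric*
\begin{proof}
Let $H\ge4$ be the least integer with $2^H\ge C(H+3)$. Then $H=\Theta(\log C)$ and $C\le\Gamma=O(C\log C)$. Let $N$ be the largest integer with $8\Gamma N^{6H+1}\le n$. For sufficiently small $c$ and large $n$, we have $160H^2\le\log n$, and so
\[
N\ge n^{1/(8H)}\ge\Gamma^{20}\ge50\Gamma^3.
\]
Since $N\ge6H+1$, the maximality of $N$ also gives $ND=8\Gamma N^{6H+1}=\Omega(n)$.

By Lemma~\ref{lem:metricsketch}, the oblivious sketch uses $O(\eps^{-2}\Gamma^2(n/N)\log n)=\eps^{-2}n^{1-\Omega(1/\log C)}$ bits. The attack uses $m=6NDT\le n^2$ updates. By Lemma~\ref{lem:metrichard} and Theorem~\ref{thm:attack}, a robust algorithm needs at least
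\[
\beta^2TN-O(\log n)=\Omega(n/\Gamma^7)=\Omega(n/C^8)
\]
bits. For constant $\eps$, the ratio of the two bounds is $\Omega(N/(\Gamma^{10}\log n))=n^{\Omega(1/\log C)}$.
\end{proof}

\end{document}
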